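# Compressed Gradient Aggregation on Arbitrary Trees: Fundamental Limits and a Matching Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A node that adds two compressed gradients usually has to compress the result again, so errors build up on the way to the server. We determine how much of this loss is unavoidable, for every aggregation tree and every vector $r$ of link rates, up to a constant factor in the error and an arbitrarily small relative change in the rates. Our model has independent Gaussian gradient noise, rate-limited links directed toward the root, and a free broadcast from the root. It permits arbitrary codes, unlimited memory and any number of rounds. For an explicit combinatorial quantity $\mathcal L(r)$, we prove that the optimal relative mean-square error lies between $\frac{s^2}{60}\mathcal L((1+s)r)$ and $128\,\mathcal L(r)$ for all $s\in(0,1]$. The constants do not depend on the tree, the number of workers or the dimension. The upper bound is attained by dropping some workers and recompressing wherever the others merge. It follows that, at a fixed number of bits per coordinate, linear speedup is possible exactly when a constant fraction of the workers can be merged at bounded average depth. We also bound from below the error that any error-feedback scheme must hold back.

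## 1 Introduction

Large models are trained on many machines at once. In data-parallel training, each of $n$ workers computes a stochastic gradient, and the system averages them to divide the noise variance $\sigma^2$ by $n$. Compression [2, 3] makes this exchange cheaper. It preserves the benefit of $n$ workers when the error it adds is small compared with $\sigma^2/n$.

How the gradients travel matters as well. Zhong et al. [1] list both All-Reduce and parameter-server push/pull as primitives whose volume does not grow with $n$. Yet their system, BytePS-Compress, uses 16-bit numbers inside All-Reduce and reserves aggressive compression for push/pull. Their reason is the latency of decoding, adding and re-encoding at every hop. This leaves open whether better codes, error feedback or extra rounds could make the architecture irrelevant.

However, existing lower bounds cover only special cases. Rate-distortion bounds for general trees become tight as the error tends to zero on a fixed tree [10], whereas training calls for a fixed relative error and a growing tree. Streaming lower bounds reach that regime, but they concern a path and leave the leading constant open [11, 12].

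Moreover, real clusters combine rings, switches and servers, and their links differ widely in speed. Neither the slowest link nor the height of the tree determines the cost, since a message can cross many links unchanged and a badly placed worker can be ignored.

We therefore ask: *given an aggregation tree and a bit budget on each link, how accurately can any protocol average the gradients?* We answer this for Gaussian noise and upward links with a free broadcast. We make three contributions:

1. We prove a lower bound for every tree, every vector of rates and every error level. It holds for interactive protocols with memory.
2. We show that a one-round scheme, pruned recompression, matches this bound up to a factor $1+s$ in the rates and $O(s^{-2})$ in the error.
3. We characterize the trees that allow linear speedup at a fixed rate, and we derive limits for unbiased gradient estimators and for error feedback.

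## 2 Related Work

### 2.1 Communication Architecture

With a parameter server, a gradient is compressed once on the way up and once on the way down [1, 5]. Homomorphic compression avoids recompression by making messages directly summable [6]. DynamiQ instead recompresses along a multi-hop All-Reduce, and compares ring and butterfly topologies heuristically [7]. These works design particular schemes. Our lower bound applies to every scheme on a given tree.

### 2.2 In-Network Computation

Cuff, Su and El Gamal [8] compare forwarding with recompression in a two-link cascade. Su and El Gamal [9] give cut-set bounds for lossy averaging.

The closest work is that of Yang, Grover and Kar [10]. They show that mean-square errors add up along a tree, and they bound the sum of the link rates. On each link, their lower bound loses a term proportional to the error accumulated below that link. On a ring with relative error $\varepsilon$, this term is of order $\varepsilon n$, while the rate itself is of order $\log n$. Our Lemma 1 adapts their accumulation identity. Their links are two-way, whereas ours are one-way and supplemented by a free broadcast.

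Braverman, Garg and Woodruff [11] prove that approximating the majority of $n$ random bits in a stream takes $\Omega(\log n)$ memory. Braverman et al. [12] extend this to $\Omega(t\log n/k)$ memory for $t<n^c$ streams and $k<\log n$ passes. The order $\log n$ for a ring should be credited to these papers. So should the idea of collecting information from all scales with the chain rule. Our Lemma 2 gives a single-link inequality of this type, with a constant that can be taken arbitrarily close to $1/2$.

### 2.3 Gradient Compression

Our scheme uses stochastic rounding, as in QSGD [2]. Error feedback [3, 4] adds the compression residual to later messages. Davies et al. [13] bound the number of bits that a machine must receive in order to estimate a mean. Huang et al. [14] prove optimization lower bounds for worst-case compressors with a central server. Neither bound measures the cost of repeated merging.

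## 3 Gradient Aggregation with Recompression

A lower bound for all trees faces three obstacles: 1) broadcasts make the inputs conditionally dependent; 2) an individual merge can be lossless, for instance when both messages lie on a common grid; 3) the best protocol may ignore some workers, and the proof must find out which.

### 3.1 Aggregation Trees

An aggregation tree has workers $1,\dots,n$ at its leaves and a server $o$ at its root. Every node $v\ne o$ has a link to its parent, which we also call $v$. The link has a *rate* $r_v\in[0,\infty]$, measured in bits per coordinate. A machine that both computes and relays is an internal node with a leaf attached by a link of infinite rate.

### 3.2 Pruned Recompression

Suppose we keep only a set $W$ of workers. A message then needs recompression only where it meets another message.

**Definition 1 (Segments).** Let $W_v$ be the set of workers of $W$ in the subtree of $v$. A *segment* is a nonempty set $A$ that equals $W_v$ for some link $v$. The links with $W_v=A$ form a path, and $r_A$ denotes their smallest rate.

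**Definition 2 (Loss).** With the convention $4^{-\infty}=0$, let

$$K(W,r)=\sum_{\text{segments }A}|A|\,4^{-r_A},\qquad \mathcal L(r)=\frac1n\min_{W\subseteq[n]}\big\{n-|W|+K(W,r)\big\}.$$

A dropped worker thus costs 1. A kept worker costs $4^{-r_A}$ for each segment $A$ that contains it.

**Algorithm 1: Pruned Recompression**

1. Choose $W$ to minimize $n-|W|+128K(W,r)$.
2. **For** each segment $A$, from the leaves upward, at its lowest node:
   - Let $u$ be the sum of the incoming vectors, or the worker's own vector if the node is a leaf.
   - Set $b_A=\lfloor r_A\rfloor-3$, and set the scale $\lambda_A=\sqrt{2|A|}$.
   - Round each coordinate of $u$ randomly and without bias to an adjacent multiple of $2^{-b_A}\lambda_A$. If $r_A=\infty$, do not round.
   - Forward the result unchanged along the segment.
3. **On the server**, output the sum of the incoming vectors.

The *measured-scale* variant uses $\lambda_A=\|u\|/\sqrt d$, where $d$ is the dimension. It sends this one extra real number with each message.

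### 3.3 Error Analysis

#### 3.3.1 Assumptions

**Assumption 1 (Gaussian noise).** Worker $i$ holds $X_i\sim N(0,I_d)$, independently of the other workers. All nodes share a random seed $U$ that is independent of the inputs.

The vector $X_i$ represents normalized gradient noise. The lower bound therefore applies even when every node knows the true gradient. Private randomness is included in $U$.

**Assumption 2 (Protocols).** A protocol has any finite number of rounds. In each round, the nodes send messages to their parents in order from the leaves upward. The root then broadcasts an arbitrary message to all nodes at no cost. Each message may depend on everything that its sender has seen.

**Assumption 3 (Rates).** On a link of finite rate, every message belongs to a prefix-free code known to the receiver. The expected number of bits sent on link $v$, over all rounds, is at most $r_vd$.

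The root outputs an estimate $\hat Y$ of $Y=\sum_iX_i$. Its *error* is $\mathbb E\|\hat Y-Y\|^2/(nd)$, and $\varepsilon^*(r)$ is the infimum of the error over all protocols. We call $n(1-\varepsilon^*(r))$ the *speedup*. Corollary 2 explains this name.

#### 3.3.2 Main Results

All proofs are in the appendix.

**Theorem 1.** *Under Assumptions 1–3, for every tree, all rates $r$, every dimension $d$ and every $s\in(0,1]$,*

$$\frac{s^2}{60}\,\mathcal L\big((1+s)r\big)\;\le\;\varepsilon^*(r)\;\le\;128\,\mathcal L(r).$$

*More precisely, Algorithm 1 respects the rates and has error at most $\frac1n\min_W\{n-|W|+128K(W,r)\}$.*

With slightly faster links, scalar rounding in a single round is thus within a constant factor of every protocol. Section 4.1 shows that the factor in front of the lower bound must vanish as $s\to0$.

The lower bound comes from the next theorem, which extracts a pruning from an arbitrary protocol. It remains informative when the error is close to 1.

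**Theorem 2.** *Under Assumptions 1–3, suppose that some protocol has error at most $\varepsilon$. Then for every $a\in(0,1)$ there is a set $W$ of workers with*

$$n-|W|\le\frac{\varepsilon n}{a^2},\qquad K\Big(W,\frac{1+a}{1-a}\,r\Big)\le\frac{11\,\varepsilon n}{a(1-a)}.$$

We give three corollaries. Define the *depth* of a worker $i\in W$ as the number of finite-rate segments that contain it. For $f\in(0,1]$, let $h(f)$ be the smallest average depth over all sets $W$ with $|W|\ge fn$.

**Corollary 1 (Uniform rates).** *Under Assumptions 1–3, let all finite rates equal $r$, and let $\varepsilon\in(0,1)$.*

1. *If $r\ge\frac12\log_2(h(f)/\varepsilon)+3.5$, then $\varepsilon^*\le1-f+\varepsilon$.*
2. *Suppose a protocol has error at most $\varepsilon$. For every $a\in(\sqrt\varepsilon,1)$, with $f=1-\varepsilon/a^2$,*
$$r\ge\frac{1-a}{1+a}\cdot\frac12\log_2\frac{a(1-a)f\,h(f)}{11\varepsilon}.$$
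3. *Fix $r>0$. A family of trees has speedup $\Omega(n)$ if and only if $h(f)$ is bounded over the family for some fixed $f>0$.*

The next corollary concerns the gradient estimate that an optimizer receives.

**Corollary 2 (Unbiased estimators).** *Let the workers hold independent gradients $g_i$ with mean $\theta$ and $\mathbb E\|g_i-\theta\|^2\le\sigma^2$.*

1. *Suppose $\mathcal L(r)\le1/256$. Run the measured-scale variant of Algorithm 1 and divide its output by $|W|$. The result $p$ is unbiased, and*
$$\mathbb E\|p\|^2\le\big(1+1024\,\mathcal L(r)\big)\Big(\|\theta\|^2+\frac{\sigma^2}{n}\Big).$$
2. *Let $g_i\sim N(\theta,\frac{\sigma^2}{d}I_d)$ with $\sigma>0$. Suppose a protocol as in Assumption 2 returns an estimate $p$ that is unbiased for every $\theta$. At every $\theta$ for which Assumption 3 holds,*
$$\mathbb E\|p-\theta\|^2\ge\frac{\sigma^2}{n(1-\varepsilon^*(r))}.$$

Part 1 does not need Gaussian noise. It supplies the two properties used in the standard analysis of SGD.

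With error feedback, the relevant quantity is the accumulated error. If a system delivers $p_t$ at iteration $t$, put

$$E_t=\sum_{t'\le t}\Big(\frac1n\sum_ig_{t',i}-p_{t'}\Big).$$

In the two-way scheme of [1, 5], this is the server's residual plus the average of the workers' residuals.

**Corollary 3 (Error feedback).** *Let the $g_{t,i}$ be independent $N(0,\frac{\sigma^2}{d}I_d)$ vectors. Consider a system that runs for $T$ iterations as in Assumptions 2 and 3, with a total budget of $Tr_vd$ bits on link $v$. For every positive integer $\tau$ that divides $T$,*

$$\max_{t\le T}\mathbb E\|E_t\|^2\ge\frac{\tau\sigma^2}{240\,n}\,\mathcal L(2\tau r).$$

*Suppose in addition that all finite rates equal $r>0$. Then $\mathcal L(2\tau r)\ge\frac12$ whenever $\tau\le\log_2h(\frac12)/(4r)$. Conversely, if all depths for $W=[n]$ are at most $H$, where $H\ge1$, then some system achieves*

$$\max_{t\le T}\mathbb E\|E_t\|^2\le\frac{2\sigma^2}{n}\Big\lceil\frac{\frac12\log_2H+5}{r}\Big\rceil.$$

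Holding back $\tau$ iterations of gradients gives $\mathbb E\|E_t\|^2=\tau\sigma^2/n$. In this sense error feedback converts missing bits into delay, and the tree sets the exchange rate.

## 4 Consequences for System Design

### 4.1 Standard Collectives

**Push/pull.** The tree is a star, so $h(f)=1$.

**Complete $k$-ary tree.** The segments form a tree of fan-in at most $k$. By Kraft's inequality and Jensen's inequality, the average depth is at least $\log_k|W|$. Hence $\log_k(fn)\le h(f)\le\log_kn$.

**Directed ring.** Delete the link from machine $n$ to machine 1, and make machine $n$ the root. The free broadcast simulates the deleted link. The lower bound therefore covers every protocol on the ring, including those that code across chunks. It also covers directly summable messages of a fixed size, because they can be added along the ring. Every nonempty proper prefix of $W$ is a finite-rate segment, so $(fn-1)/2\le h(f)\le n$.

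Corollary 1 now gives Table 1.

| Architecture | Bits per coordinate |
|---|---|
| Push/pull | $O(1)$ |
| Complete $k$-ary tree | $\frac12\log_2\log_kn$ |
| Directed ring | $\frac12\log_2n$ |

*Table 1: The uniform rate needed for a fixed error $\varepsilon$. In the last two rows, as the depth grows, the required rate is between $1-2\sqrt\varepsilon-o(1)$ and $1+o(1)$ times the entry.*

The ring also explains the slack in Theorem 1. Fix $s<1/2$ and take $r=\frac{1-2s}{2}\log_2n$. Then $\mathcal L((1+s)r)\to1$. Now run Algorithm 1 at rate $r'=\frac12\log_2(n\log n)+3.5$ with probability $r/r'$, and send nothing otherwise. The error is at most $2s+o(1)$. So the factor $s^2/60$ cannot be replaced by anything larger than $2s$.

### 4.2 Links of Different Speeds

Suppose each machine reduces its $m$ GPUs along a ring at rate $r_{\rm in}$ and then pushes to a server at rate $r_{\rm out}$. Keeping all workers gives

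$$\mathcal L\le m\,4^{-r_{\rm in}}+4^{-r_{\rm out}},$$

whatever the number of machines. This supports the two-level design of [1].

A binary tree can be repaired by widening its upper links. If the links at level $\ell=1,2,\dots$ from the bottom have rate $r_0+\log_2\ell$, then $\mathcal L\le2\cdot4^{-r_0}$, and the average rate is $r_0+O(1)$.

A ring cannot be repaired in this way. Fix $\varepsilon<a^2<1$ and put $\kappa=\frac{1-a}{1+a}$. Theorem 2 gives $|W|\ge(1-\varepsilon/a^2)n$ and $\sum_{j<|W|}j\,4^{-r_j/\kappa}=O(n)$, where $r_j$ is the rate of the $j$-th prefix segment. By the inequality of arithmetic and geometric means, the $r_j$ average at least $\frac\kappa2\log_2n-O(1)$.

### 4.3 Two-Way Compression

The upper bound in Theorem 1 does not rely on a free downlink. The server can round its output once, with scale $\sqrt{2n}$ and rate $r_0\ge3$. That message is forwarded unchanged and adds at most $128\cdot4^{-r_0}$ to the error.

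## 5 Conclusion

For Gaussian gradient noise on a tree, the quantity $\mathcal L$ determines the best achievable aggregation error up to the slack in Theorem 1. Each merge costs a fraction of order $4^{-r}$ of the workers that pass through it. Coding, memory and broadcast feedback improve on this only within that slack.

The lower bound does not cover networks that are not trees, apart from the directed ring, or protocols in which internal nodes send private messages downward. For general trees, we also do not determine the speedup up to a constant factor when it is $o(n)$.

## Appendix A: Proof

We use two standard facts [15]. First, entropy is at most the expected length of a prefix-free encoding. Second, if $\xi\sim N(0,I_d)$ and $\mathbb E\|\xi-\mathbb E[\xi\mid\mathcal F]\|^2=dD$, then $I(\xi;\mathcal F)\ge\frac d2\ln(1/D)$ nats.

### A.1 Lower Bound

Fix a protocol. We may assume that the root broadcasts everything it receives. Let $\mathcal B$ be the $\sigma$-field generated by $U$ and the broadcasts.

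For a link $v$, let $\Pi_v$ be the sequence of all messages sent on it. Let $X^v_{\rm in}$ be the inputs in its subtree, $Y_v$ their sum, and $X^v_{\rm out}$ the other inputs.

Given $U$ and $X^v_{\rm out}$, the messages on $v$ determine, round by round, everything that happens outside the subtree. Their concatenation is therefore a prefix-free encoding of $\Pi_v$. For finite $r_v$ this gives

$$H(\Pi_v\mid U,X^v_{\rm out})\le r_vd\ \text{bits},\qquad \mathcal B\subseteq\sigma(U,\Pi_v,X^v_{\rm out}).\tag{1}$$

Define $N_v=\mathbb E[Y_v\mid\mathcal B,\Pi_v]$ and $N_o=\mathbb E[Y\mid\mathcal B]$. Put

$$R_v=\begin{cases}X_v-N_v,&v\text{ a leaf},\\ \sum_{c\text{ child of }v}N_c-N_v,&\text{otherwise},\end{cases}\qquad D_v=\frac1d\,\mathbb E\|R_v\|^2.$$

**Lemma 1.** *For distinct nodes $v,w$ we have $\mathbb E\langle R_v,R_w\rangle=0$. If the protocol has error at most $\varepsilon$, then $\sum_vD_v\le\varepsilon n$.*

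*Proof.* Fix a link $v$, and view the protocol as a conversation between its subtree and the rest of the tree. The subtree sends $\Pi_v$, and the rest sends the broadcasts. Each message is a function of $U$, the earlier messages and the inputs of the sending side. Conditioning on such a message preserves the conditional independence of the two sides. By induction, $X^v_{\rm in}$ and $X^v_{\rm out}$ are independent given $(\mathcal B,\Pi_v)$. Thus

$$N_v=\mathbb E[Y_v\mid\mathcal O_v],\qquad\text{where }\mathcal O_v=\sigma(\mathcal B,\Pi_v,X^v_{\rm out}).$$

For a child $c$ of $v$ we have $\mathcal O_v\subseteq\mathcal O_c$, so $\mathbb E[N_c\mid\mathcal O_v]=\mathbb E[Y_c\mid\mathcal O_v]$. Summing over $c$ gives $\mathbb E[R_v\mid\mathcal O_v]=0$. For a leaf this is immediate.

Given two distinct nodes, name them so that $w$ is outside the subtree of $v$. Every child of $w$ is either $v$ or outside that subtree. Hence $R_w$ is $\mathcal O_v$-measurable, which proves orthogonality.

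Finally, $\sum_vR_v=Y-N_o$, and $N_o$ is the best $\mathcal B$-measurable estimate of $Y$. ∎

The next lemma says that a message is expensive if it allows partial sums to be recovered at every scale.

**Lemma 2.** *Let $\xi_1,\dots,\xi_M$ be independent $N(0,I_d)$ vectors. Let $\mathcal H$ be a $\sigma$-field with $I(\xi_1,\dots,\xi_M;\mathcal H)\le rd$ bits, where $r<\infty$. Put*

$$S_m=\sum_{j\le m}\xi_j,\qquad\mathcal F_m=\sigma(\mathcal H,\xi_{m+1},\dots,\xi_M),\qquad u_m=\frac1d\,\mathbb E\big\|S_m-\mathbb E[S_m\mid\mathcal F_m]\big\|^2.$$

*Let $a\in(0,1)$ and $\kappa=\frac{1-a}{1+a}$. If $u_1\le\delta$ and $u_m\le\delta+a^2m$ for all $m\le M$, then*

$$M\,4^{-r/\kappa}\le\frac{e\,\delta}{a(1-a)}.$$

*Proof.* Write $(V,V')=\frac1d\mathbb E\langle V,V'\rangle$ and $|V|^2=(V,V)$. Let $q_m=|\mathbb E[\xi_m\mid\mathcal F_m]|^2$, so that $1-q_1=u_1$.

*Step 1: information.* By the chain rule and independence, $I(\xi_1,\dots,\xi_M;\mathcal H)=\sum_mI(\xi_m;\mathcal F_m)$. Therefore

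$$r\ln4\ge\sum_m\ln\frac1{1-q_m}\ge\sum_mq_m+\max\Big\{0,\ \ln\frac1\delta-1\Big\}.\tag{2}$$

The second inequality uses $-\ln(1-q)\ge q$ for all terms. For the first term it also uses $-\ln(1-q_1)\ge\ln(1/\delta)\ge q_1+\ln(1/\delta)-1$. In particular, $\delta>0$.

*Step 2: one term.* Let $\hat S_m=\mathbb E[S_m\mid\mathcal F_m]$, with $\hat S_0=0$ and $u_0=0$. Then $|\hat S_m|^2=m-u_m$.

Put $\rho_m=\xi_m+\hat S_{m-1}-\hat S_m$, which is $\mathcal F_{m-1}$-measurable. The decomposition $S_m-\hat S_m=(S_{m-1}-\hat S_{m-1})+\rho_m$ is orthogonal, so $|\rho_m|^2=u_m-u_{m-1}$.

Since $\xi_m$ is $\mathcal F_{m-1}$-measurable, $(\xi_m,\hat S_{m-1})=(\xi_m,S_{m-1})=0$. Hence

$$2(\xi_m,\hat S_m)=2-2(\xi_m,\rho_m)\ge2-a-\frac{u_m-u_{m-1}}a.$$

For any $\alpha_m\ge0$, expanding $|\mathbb E[\xi_m\mid\mathcal F_m]-\alpha_m\hat S_m|^2\ge0$ now gives

$$q_m\ge\alpha_m\Big(2-a-\frac{u_m-u_{m-1}}a\Big)-\alpha_m^2(m-u_m).\tag{3}$$

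*Step 3: summation.* Set

$$c=\max\Big\{1,\frac{\delta}{a(1-a)}\Big\},\qquad t_m=m+c-1,\qquad\alpha_m=\frac1{(1+a)t_m}\quad(m\le M),$$

and $\alpha_{M+1}=0$. In the sum of (3) over $m$, the coefficient of $u_m$ is $\alpha_m^2-(\alpha_m-\alpha_{m+1})/a$. It is nonpositive, because $t_m\ge1$ and $\frac a{1+a}\le\frac12$ give

$$\alpha_m-\alpha_{m+1}\ge\frac1{2(1+a)t_m^2}\ge a\alpha_m^2.$$

We may therefore replace each $u_m$ with $m\ge1$ by its upper bound $\delta+a^2m$. Using $m\le t_m$, we obtain

$$\sum_mq_m\ge\sum_m\big[2(1-a)\alpha_m-(1-a^2)\alpha_m^2t_m\big]-\frac{\alpha_1\delta}a\ \ge\ \kappa\sum_m\frac1{t_m}-\kappa\ \ge\ \kappa\Big(\ln\frac Mc-1\Big).$$

If $c>1$, then (2) gives $M4^{-r/\kappa}\le ec$, which is the claim.

If $c=1$, use $\max\{0,y\}\ge\kappa y$ in (2) to get $r\ln4\ge\kappa(\ln(M/\delta)-2)$. Then $M4^{-r/\kappa}\le e^2\delta$. This suffices because $a(1-a)\le\frac14$. ∎

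**Proof of Theorem 2.**

*Step 1: ordering the workers.* Replace every node with more than two children by a binary tree of infinite-rate links that forward what they receive. This changes neither the protocol nor $K(W,\cdot)$.

At each node with two children, place a child with at least half of the leaves on the right. Number the workers from left to right. Let $\mu_j$ be the sum of $D_w$ over all nodes $w$ whose leftmost leaf is $j$. By Lemma 1, $\sum_j\mu_j\le\varepsilon n$.

*Step 2: pruning.* Let $W$ consist of the workers $i$ such that

$$\mu_i+\dots+\mu_j\le a^2(j-i+1)\qquad\text{for all }j\ge i.$$

We count the others by Riesz's rising-sun argument. Take the first $i\notin W$ and an interval $[i,j]$ that violates the inequality, and repeat to the right of $j$. These intervals are disjoint and cover $[n]\setminus W$. Their total length is at most $\sum_j\mu_j/a^2$. So $n-|W|\le\varepsilon n/a^2$.

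*Step 3: one link.* Let $v$ be a link of finite rate, let $i\in W$, and suppose that workers $i,\dots,i+M-1$ all lie in the subtree of $v$. Let $\delta(i,v)$ be the sum of $D_w$ along the path from $i$ to $v$, including both ends. We claim that

$$M\,4^{-r_v/\kappa}\le\frac{e\,\delta(i,v)}{a(1-a)}.\tag{4}$$

We apply Lemma 2 with $\xi_m=X_{i+m-1}$. Let $\mathcal H$ be generated by $U$, $\Pi_v$ and all inputs other than the $\xi_m$. By (1), it contains $\mathcal B$ and satisfies the information bound with $r=r_v$.

Fix $m\le M$. Let $Q$ be the set of nodes in the subtree of $v$ that have a leaf in $[i,i+m-1]$. Let $\partial Q$ be the set of their children that are not in $Q$. Telescoping gives

$$\sum_{w\in Q}R_w=S_m-\Big(N_v-\sum_{w\in\partial Q}N_w\Big).$$

For $w\in\partial Q$, the vector $N_w$ is determined by $\mathcal B$ and $X^w_{\rm in}$. The expression in parentheses is therefore $\mathcal F_m$-measurable. Lemma 1 then yields $u_m\le\sum_{w\in Q}D_w$.

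A node of $Q$ either lies on the path from $i$ to $v$ or has its leftmost leaf in $[i+1,i+m-1]$. Thus $u_1\le\delta(i,v)$. Since $i\in W$, we also have $u_m\le\delta(i,v)+a^2m$. Lemma 2 proves (4).

*Step 4: adding up the segments.* Let $A$ be a segment of finite rate, and let $v_A$ be one of its slowest links. Write $D(A)$ for the sum of $D_v$ over the links of the segment.

If $A=\{i\}$, apply (4) to $i$ and $v_A$ with $M=1$. Here $\delta(i,v_A)\le D(A)$, and we let $P_A$ be the empty path.

If $|A|\ge2$, the lowest node $z$ of the segment has two children, and both have workers of $W$ in their subtrees. Let $i_A$ be the rightmost worker of $W$ under the left child. Let $P_A$ be the path from $i_A$ up to that child. Apply (4) to $v_A$ and the workers from $i_A$ to the last leaf of $z$. These include all leaves of the right child, so $M\ge|A|/2$.

In both cases,

$$|A|\,4^{-r_A/\kappa}\le\frac{2e}{a(1-a)}\Big(D(A)+\sum_{w\in P_A}D_w\Big).$$

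Distinct segments have disjoint sets of links. The paths $P_A$ are also pairwise disjoint. Indeed, a node $w\in P_A$ determines $i_A$ as the rightmost worker of $W$ in its subtree. In turn, $i_A$ determines $z$ as the lowest common ancestor of $i_A$ and the next worker of $W$.

Each $D_w$ is therefore counted at most twice, and

$$K(W,r/\kappa)\le\frac{4e\,\varepsilon n}{a(1-a)}\le\frac{11\,\varepsilon n}{a(1-a)}.\qquad∎$$

**Proof of the lower bound in Theorem 1.** Take $a=s/(2+s)$, so that $\frac{1+a}{1-a}=1+s$. For a protocol with error $\varepsilon$, Theorem 2 gives

$$\mathcal L((1+s)r)\le\frac{(2+s)^2}{s^2}\Big(1+\frac{11s}2\Big)\varepsilon\le\frac{60\,\varepsilon}{s^2}.\qquad∎$$

### A.2 Upper Bound

Let $W$ be the set chosen by Algorithm 1. Put $\omega_A=128\cdot4^{-r_A}$, and put $\Omega_i=\sum_{A\ni i}\omega_A$ for $i\in W$.

**Lemma 3.** *For every $i\in W$ we have $\Omega_i\le1$.*

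*Proof.* The links of a segment $A'$ of $W\setminus\{i\}$ are exactly the links of the segments $A$ of $W$ with $A\setminus\{i\}=A'$. Its slowest link belongs to one of them. Hence $K(W\setminus\{i\},r)\le\sum_A|A\setminus\{i\}|\,4^{-r_A}$. Removing $i$ thus increases the objective by at most $1-\Omega_i$. Since $W$ is a minimizer, $1-\Omega_i\ge0$. ∎

**Proof of the upper bound in Theorem 1.** Lemma 3 gives $r_A\ge3.5$, so $b_A\ge0$.

Each rounding error has mean zero given all inputs and all earlier roundings. The errors are therefore orthogonal to each other and to the inputs. Since $b_A>r_A-4$, the error made at segment $A$ has variance at most

$$\tfrac14\,4^{-b_A}\lambda_A^2\le|A|\,\omega_A$$

in each coordinate. The output thus has mean-square error at most $n-|W|+128K(W,r)$ per coordinate.

It remains to count bits. Each coordinate of the vector rounded at $A$ has second moment at most $|A|+\sum_{i\in A}\Omega_i\le\lambda_A^2$. Unbiased rounding to adjacent grid points preserves the expected absolute value. So the grid index $z$ satisfies $\mathbb E|z|\le2^{b_A}$.

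Use the Golomb–Rice code: send the sign of $z$, the $b_A$ lowest bits of $|z|$, and $\lfloor|z|/2^{b_A}\rfloor$ in unary with a stop bit. The expected length is at most $b_A+3\le r_A$. ∎

### A.3 Corollaries

**Proof of Corollary 1.** With uniform rates, $K(W,r)$ equals $4^{-r}$ times the sum of the depths. Part 1 follows from the precise upper bound in Theorem 1, because $4^{3.5}=128$.

For part 2, the set given by Theorem 2 has $|W|\ge fn$. Hence $f\,h(f)\,4^{-r/\kappa}\le11\varepsilon/(a(1-a))$, which rearranges to the claim.

For part 3, suppose first that $\varepsilon^*<\varepsilon<1$ throughout the family. Then part 2, with any fixed $a\in(\sqrt\varepsilon,1)$, bounds $h(f)$.

Conversely, suppose that $h(f)$ is bounded. By part 1, some fixed rate $r'\ge r$ achieves error at most $1-f/2$. Use the shared seed to run that protocol with probability $r/r'$, and otherwise send nothing and output zero. This gives $1-\varepsilon^*\ge fr/(2r')$. ∎

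**Proof of Corollary 2.** *Part 1.* With the measured scale, rounding $u$ is unbiased and has variance at most $\omega_A\|u\|^2$. Also $\sum_j\mathbb E|z_j|\le2^{b_A}d$, so the bit count of Section A.2 still applies.

Let $G=\|\theta\|^2$. The message of segment $A$ has mean $|A|\theta$. Call its total variance $V_A$. The messages $A'$ that merge into $A$ are independent, so

$$V_A\le(1+\omega_A)\sum_{A'}V_{A'}+\omega_A|A|^2G.$$

For a singleton segment, the sum is replaced by $\sigma^2$. Setting $\tilde V_A=V_A+|A||W|G$, we get $\tilde V_A\le(1+\omega_A)\sum_{A'}\tilde V_{A'}$, starting from $\sigma^2+|W|G$ at each worker.

The sum of $\tilde V_A$ over the segments that reach the root equals $|W|^2\,\mathbb E\|p\|^2$. By Lemma 3, $\prod_{A\ni i}(1+\omega_A)\le e^{\Omega_i}\le1+2\Omega_i$. Hence

$$\mathbb E\|p\|^2\le\Big(1+\frac2{|W|}\sum_{i\in W}\Omega_i\Big)\Big(G+\frac{\sigma^2}{|W|}\Big).$$

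Write $|W|=(1-x)n$ and $\sum_i\Omega_i=yn$. Then $x+y\le128\mathcal L(r)\le\frac12$. The right side is at most $(1+2x+8y)(G+\sigma^2/n)$, which proves the claim.

*Part 2.* We may assume that $p$ has finite variance at $\theta$. Put $X_i=\sqrt d\,(g_i-\theta)/\sigma$.

Shifting the mean by $\sigma y/\sqrt d$, for $y\in\mathbb R^d$, multiplies the density by $\exp(\langle y,Y\rangle-n\|y\|^2/2)$. This function is differentiable in $L^2$ at $y=0$, with derivative $Y$. Differentiating the unbiasedness identity and taking the trace gives $\mathbb E\langle p-\theta,Y\rangle=\sigma\sqrt d$.

Since $p$ is $\mathcal B$-measurable, we may replace $Y$ by $N_o$. Moreover, $\mathbb E\|N_o\|^2\le nd(1-\varepsilon^*(r))$. The Cauchy–Schwarz inequality finishes this Cramér–Rao argument. ∎

**Proof of Corollary 3.** Split the run into blocks of $\tau$ iterations. Let $X_i\in\mathbb R^{dT/\tau}$ list the block sums of worker $i$, multiplied by $\sqrt{d/(\tau\sigma^2)}$. The deviations of the gradients from their block means are independent of the $X_i$, so they can be included in $U$.

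The system is now a protocol with rates $\tau r$. The rescaled block sums of the $p_t$ estimate $Y$ with error

$$\frac n{\tau\sigma^2}\cdot\frac\tau T\sum_{j=1}^{T/\tau}\mathbb E\|E_{j\tau}-E_{(j-1)\tau}\|^2\le\frac{4n}{\tau\sigma^2}\max_t\mathbb E\|E_t\|^2.$$

Theorem 1 with $s=1$ gives the first claim.

For uniform rates, every $W$ satisfies either $n-|W|>n/2$ or $K(W,2\tau r)\ge\frac n2h(\frac12)\,4^{-2\tau r}$. This gives the second claim.

For the last claim, let $\tau=\lceil(\frac12\log_2H+5)/r\rceil$. At the end of each block, run steps 2 and 3 of Algorithm 1 on the normalized block sums, with $W=[n]$ and rate $\tau r$. Each segment subtracts its previous rounding error before it rounds. At all other iterations, deliver $p_t=0$.

Now $\omega_A\le1/(8H)$. In one block, the rounding errors at and below a segment $A$ therefore have total variance at most $|A|/8$ per coordinate. Errors from earlier blocks telescope, so the vector rounded at $A$ contains errors from only two blocks. Its second moment is at most $2|A|$ per coordinate, and the bit count of Section A.2 holds.

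The accumulated error consists of the latest rounding errors and the unsent part of the current block. In normalized units its variance is at most $n/8+n$ per coordinate. Hence $\mathbb E\|E_t\|^2\le2\tau\sigma^2/n$. ∎
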